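# Polynomial-Time Noisy Nonnegative Tucker Completion with Sparse Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n\times\cdots\times n$ tensor of order $d\ge3$ with bounded entries and a nonnegative Tucker decomposition whose core has side $r$ and whose factor matrices have at most $s$ nonzero entries each. Zhang and Ng showed that about $r^d+s$ noisy entries suffice to complete it, using an estimator for which no efficient algorithm is known. We prove that, for every rank and every $s\ge n$, about
$$r^d+\min\{rn^{d/2},\ sn^{(d-1)/2}\}$$
entries suffice in polynomial time, and that low-degree estimators need this many. The algorithm requires no incoherence, separability, randomness or condition number assumption. Nonnegativity takes their place. Sparse factors therefore help efficient completion exactly when an average column has fewer than $\sqrt n$ nonzero entries. We also obtain matching upper and low-degree lower bounds on the error rate, up to logarithmic factors, for factors bounded in $\ell_1$ norm and for well-conditioned sparse factors. All results hold for additive Gaussian noise, additive Laplace noise and Poisson observations.

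## 1 Introduction

Nonnegative Tucker decomposition (NTD) writes multiway data as an additive combination of parts, and sparse factor matrices make the parts local. Sparsity also reduces the number of parameters, so it should reduce the number of entries needed for completion.

This is known when computation is ignored. Soni et al. [2] bounded the error of an $\ell_0$-penalized likelihood estimator for matrices with a sparse factor, and Sambasivan and Haupt [3] proved minimax lower bounds. Zhang and Ng [1] treated sparse NTD. From $m$ noisy entries they obtained mean squared error $O((r^d+s)\log(n)/m)$, which is optimal up to the logarithm. Their estimator is a global minimizer of a discrete nonconvex problem. The algorithms used in practice, such as ADMM [1] and alternating proximal gradient [4], have no guarantee on the estimation error.

Polynomial-time guarantees are available for low-rank tensors. Barak and Moitra [5] and Montanari and Sun [6] use about $n^{d/2}$ entries at constant rank, and [5] gives evidence that this is necessary for $d=3$. Xia et al. [7] attain the optimal rate for incoherent, well-conditioned tensors from about $r^{(d-1)/2}n^{d/2}+r^{d-1}n$ entries. These methods use neither sparsity nor nonnegativity. Bugg et al. [8] use nonnegativity, but solve integer programs.

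Efficient methods for structured factors rely on further assumptions. Examples are pure rows in mixed-membership tensors [9] and incoherent dictionaries with random codes [10]. Hard clustering is the case of one nonzero entry per row. For that case, Luo and Gao [11] and Even et al. [12] proved low-degree lower bounds in matrix models, and the thresholds in [12] change form at $\sqrt n$ clusters. To our knowledge, no efficient completion method was known to gain from general sparse factors, whose columns may overlap and be nearly dependent.

In this paper we determine how much can be gained. Table 1 compares the sample sizes.

**Table 1.** Numbers of observed entries, without logarithmic factors.

| Method | Assumptions besides bounded entries | Entries | Polynomial time |
|---|---|---|---|
| Penalized likelihood [1] | sparse NTD | $r^d+s$ | not known |
| Power iteration [7] | incoherent, well conditioned | $r^{(d-1)/2}n^{d/2}+r^{d-1}n$ | yes |
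| This paper, with a matching low-degree lower bound | sparse NTD | $r^d+\min\{rn^{d/2},sn^{(d-1)/2}\}$ | yes |

The contributions are as follows.

(1) We give a polynomial-time estimator for arbitrary sparse NTD that does not need to know $r$ or $s$. Since nonnegative parts cannot cancel, all fibers in one mode lie in an ellipsoid whose matrix has trace $O(r)$ and entrywise $\ell_1$ norm $O(s)$. We learn such a matrix by mirror descent, reading one incomplete fiber at a time.

(2) We bound the error at every sample size, both for factors with small $\ell_1$ norm and for well-conditioned factors with small $\ell_0$ norm.

(3) We prove matching lower bounds for low-degree estimators. We also show that the $\ell_1$ model becomes polynomially harder for these estimators if the core may have negative entries.

Several tools come from earlier work. Relaxing a sparse factor to a positive semidefinite matrix with small trace and $\ell_1$ norm is due to Bach et al. [13], who evaluated it by simulation. The update rule is exponentiated gradient [14]. The spectral steps follow [6, 7] and higher-order orthogonal iteration [15]. The lower bound uses the cumulant method of Schramm and Wein [16], written as a dual certificate in the spirit of [17].

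Section 2 collects preliminaries and Section 3 states the model. Sections 4 and 5 give the upper and lower bounds. Section 6 describes the algorithms, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The order $d\ge3$ is fixed and $N=n^{d-1}$. The mode-$i$ unfolding of $\mathcal X$ is $\mathcal X_{(i)}\in\mathbb R^{n\times N}$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The norms $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_F,\|\cdot\|_\infty$ and the product $\circ$ are entrywise, and $\preceq$ is the semidefinite order.

Constants $C,c>0$ may change from line to line. They depend only on $d$, the noise parameter and, where it appears, the number $\lambda$ of Section 3. We assume that $n$ exceeds such a constant.

All projectors are orthogonal. For projectors $P_i$ and $I_0\subseteq[d]$ we have
$$\|\mathcal X-\mathcal X\times_{i\in I_0}P_i\|_F^2\le\sum_{i\in I_0}\|(I-P_i)\mathcal X_{(i)}\|_F^2.\tag{1}$$

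### 2.2 Concentration Inequalities

Besides the scalar inequalities of Bernstein, Chernoff and Hoeffding, we use three results.

**(F1)** [21, Theorem I] Let $S_j$ be independent centered $n_1\times n_2$ random matrices. Put $v=\max\{\|\sum\mathbb ES_jS_j^T\|,\|\sum\mathbb ES_j^TS_j\|\}$ and $L^2=\mathbb E\max_j\|S_j\|^2$. Then $\mathbb E\|\sum S_j\|^2\le C(v+L^2)\log^2(n_1+n_2)$.

**(F2)** [22, Theorem 1.1] Let $S_1,\dots,S_n$ be independent positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $L$. Then $\sum S_j\succeq\frac n2I$ with probability at least $1-ke^{-n/(8L)}$.

**(F3)** [23, Theorem 6.10] A convex $1$-Lipschitz function $f$ of independent variables in $[-B,B]$ satisfies $\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/(8B^2)}$.

### 2.3 Cumulants

The joint cumulant of $U_0,\dots,U_t$ is a sum over partitions $\pi$ of $\{0,\dots,t\}$:
$$\kappa(U_0,\dots,U_t)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{j\in S}U_j.\tag{2}$$
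The absolute values of the coefficients sum to at most $(t+1)^{t+1}$. The cumulant is multilinear, and it vanishes if its arguments split into two independent groups. For $t\ge1$ it is unchanged by adding constants. It also satisfies
$$\mathbb E\,U_0U_1\cdots U_t=\sum_{S\subseteq[t]}\kappa\big(U_0,(U_j)_{j\in S}\big)\,\mathbb E\prod_{j\in[t]\setminus S}U_j.\tag{3}$$

## 3 Sparse NTD with Noisy and Missing Entries

Let $2\le r\le n$ and $n\le s\le nr$. The condition $s\ge n$ allows every row of a factor matrix to be nonzero. The unknown tensor satisfies
$$\mathcal X=\mathcal C\times_1A_1\cdots\times_dA_d,\qquad\mathcal C\in\mathbb R_+^{r\times\cdots\times r},\quad A_i\in\mathbb R_+^{n\times r},\quad\|\mathcal X\|_\infty\le1.\tag{4}$$
Then $\mathcal X_{(i)}=A_iF_i$, where $F_i=(\mathcal C\times_{j\ne i}A_j)_{(i)}$ is nonnegative. We consider three classes of such tensors.

- $\mathfrak L_0(r,s)$: some decomposition (4) has $\|A_i\|_0\le s$ for all $i$.
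- $\mathfrak L_0^\lambda(r,s)$, for a fixed $\lambda\in(0,1/2]$: in addition, each $A_i$ is *stable*. This means that its nonzero singular values are at least $\lambda$ after its nonzero columns are scaled to unit length.
- $\mathfrak L_1(r,s)$: some decomposition (4) has
$$\sum_{j=1}^r\|A_i(:,j)\|_1\,\|F_i(j,:)\|_\infty\le s\quad\text{for all }i.\tag{5}$$

The left side of (5) equals $\|A_i\|_1$ when each row of $F_i$ is scaled to have maximum one. Nonnegativity gives $A_i(l,j)F_i(j,t)\le\|\mathcal X\|_\infty\le1$, so
$$\mathfrak L_0^\lambda(r,s)\subseteq\mathfrak L_0(r,s)\subseteq\mathfrak L_1(r,s).$$

The observations are as in [1]. Each index $e\in[n]^d$ belongs to $\Omega$ independently with probability $p=m/n^d$, where $1\le m\le n^d$. For $e\in\Omega$ we observe independent variables $\mathcal Y_e$ from one of the models
$$\mathcal X_e+N(0,\sigma^2),\qquad\mathcal X_e+\mathrm{Laplace}(0,\tau),\qquad\mathrm{Poisson}(\mathcal X_e),$$
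with $\sigma,\tau>0$. The noise law and $p$ are known. The risk of an estimator is $\mathcal R(\widehat{\mathcal X},\mathcal X)=n^{-d}\,\mathbb E\|\widehat{\mathcal X}-\mathcal X\|_F^2$.

**Remark 3.1.** Scale the nonzero columns of each $A_i$ to have maximum one. The core entries that matter are then at most one, so $\mathfrak L_0$ is the model of [1] with equal dimensions and unit amplitudes. The class $\mathfrak L_1(r,n)$ contains all mixed-membership tensors, which have row-stochastic factors and core entries in $[0,1]$.

## 4 Error Bounds

The results are expressed through
$$M=r^d+\min\{rn^{d/2},\,sn^{(d-1)/2}\},\qquad\psi_0=\min\Big\{1,\frac Mm\Big\},$$
$$\psi_1=\min\Bigg\{1,\ \frac{r^d}m+\min\bigg\{\frac{rn^{d/2}}m,\sqrt{\frac{sn^{(d-1)/2}}m}\bigg\}\Bigg\}.$$
These satisfy $\psi_0\le\psi_1\le2\sqrt{\psi_0}$.

### 4.1 Arbitrary Factors

**Theorem 4.1.** For each of the three noise models, there is a randomized polynomial-time estimator $\widehat{\mathcal X}$, not depending on $r$ or $s$, such that
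$$\sup_{\mathcal X\in\mathfrak L_1(r,s)}\mathcal R(\widehat{\mathcal X},\mathcal X)\le C\psi_1\log^3n.$$
In particular, its risk on $\mathfrak L_0(r,s)$ is at most $\varepsilon$ whenever $m\ge C\varepsilon^{-2}M\log^6n$.

**Remark 4.1.** Take $d=3$, $r=n^{2/3}$ and $s=O(n)$. Then $M\asymp n^2$, which is also the statistical limit. The condition in [7] asks for about $n^{7/3}$ entries. By Theorem 5.1 with $s=nr$, a low-degree method that works for all factors of this rank needs about $n^{13/6}$.

**Remark 4.2.** Zhang and Ng [1] ask about unknown Tucker rank and about replacing the $\ell_0$ norm by the $\ell_1$ norm. Theorem 4.1 covers both settings, although its estimator is not a penalized likelihood. For Poisson observations it needs no positive lower bound on the entries.

### 4.2 Stable Factors

For stable factors the square root in $\psi_1$ can be removed. The core remains arbitrary, so the unfoldings may still have any condition number.

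**Theorem 4.2.** For each of the three noise models and given $r,s,\lambda$, there is a randomized polynomial-time estimator such that
$$\sup_{\mathcal X\in\mathfrak L_0^\lambda(r,s)}\mathcal R(\widehat{\mathcal X},\mathcal X)\le C\psi_0\log^5n.$$

## 5 Low-Degree Lower Bounds

Let $O_e=\mathcal Y_e$ for $e\in\Omega$ and $O_e=*$ otherwise. A statistic has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of the $O_e$. The functions are only required to be square integrable under every $\mathcal X$ with entries in $[0,1]$. An estimator has degree at most $D$ if all its entries do.

This is the coordinate degree studied in [18]. It includes all polynomials of degree $D$ in the observed values and the sampling indicators. Failure at polylogarithmic degree is standard evidence of computational hardness [11, 12, 16]. It is not a proof against all polynomial-time algorithms.

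**Theorem 5.1.** Let $1\le D\le n^{1/5}$. For each of the three noise models, every estimator of degree at most $D$ satisfies
$$\sup_{\mathcal X\in\mathfrak L_0^\lambda(r,s)}\mathcal R(\widehat{\mathcal X},\mathcal X)\ge\frac{c\,\psi_0}{D^{6d+4}\log^2n},\qquad\sup_{\mathcal X\in\mathfrak L_1(r,s)}\mathcal R(\widehat{\mathcal X},\mathcal X)\ge\frac{c\,\psi_1}{D^{6d+4}\log^2n}.$$

For polylogarithmic $D$, these bounds match Theorems 4.2 and 4.1 up to logarithmic factors. They also give the same sample threshold for all three classes. If $m\ge Mn^{\eta}$ for a fixed $\eta>0$, polynomially small risk is attained in polynomial time. If $m\le M$, every estimator of degree $n^{o(1)}$ has worst-case risk at least $n^{-o(1)}$.

**Remark 5.1.** The second term of $M$ depends on $s$ exactly when $s<r\sqrt n$. That term is always at least $s\sqrt n$. Hence $M$ has the order $r^d+s$ found in [1] if and only if $r^d\gtrsim\min\{rn^{d/2},sn^{(d-1)/2}\}$.

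The next result isolates the role of nonnegativity. Define $\mathfrak L_1^\pm(r,s)$ like $\mathfrak L_1(r,s)$, but allow negative core entries. The factors and the tensor itself remain nonnegative.

**Theorem 5.2.** In the setting of Theorem 5.1,
$$\sup_{\mathcal X\in\mathfrak L_1^\pm(r,s)}\mathcal R(\widehat{\mathcal X},\mathcal X)\ge\frac c{D^{6d+4}\log^2n}\min\Big\{1,\ \frac{rn^{d/2}}m,\ \frac sn\cdot\frac{sn^{(d-1)/2}}m\Big\}.$$

So in the $\ell_1$ model, a nonnegative core saves a factor of at least $s/n$ in the sparsity term.

## 6 Mirror Descent Based Algorithms

A *$B$-copy* of a matrix or tensor $X$ is $X+E$, where $E$ has independent centered entries with $|E_e|\le B$ and $\mathbb EE_e^2\le B$. Lemma A.1 converts the data into $J$ independent $B$-copies of $\mathcal X$, where
$$B=C_0J^2\log(n)/p.$$
We write
$$\bar m=\frac{n^d}B,\qquad\delta^2=\frac{s\sqrt N}{\bar m}=\frac{sB}{n\sqrt N}\ge\frac B{\sqrt N}.\tag{6}$$

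The main subroutine searches the convex set
$$\mathfrak K=\Big\{K\in\mathbb R^{n\times n}:K\succeq0,\ \ n^{-2}\le K_{ab}\le2,\ \ \operatorname{tr}K\le2r,\ \ \sum_{a,b}K_{ab}\le2s\Big\}.$$
It uses the entrywise divergence $\Delta(K,K')=\sum_{a,b}\big(K_{ab}\log(K_{ab}/K'_{ab})-K_{ab}+K'_{ab}\big)$.

**Algorithm 1 (subspace learning).** The input is two $B$-copies of an $n\times N$ matrix and numbers $r,s,\mu$.

1. Put the columns in a uniformly random order, the same for both copies, and call them $z_t,z_t'$. Set $T=\lceil N/2\rceil$, $\gamma=1/(B\sqrt N)$ and $K_1=n^{-2}\mathbf 1\mathbf 1^T$.
2. For $t=1,\dots,T$, compute
$$Q_t=\mu(\mu I+K_t)^{-1},\qquad G_t=\tfrac12Q_t(z_tz_t'^T+z_t'z_t^T)Q_t.$$
Let $\widetilde G_t=G_t$ if $\gamma\|G_t\|_\infty\le1$, and $\widetilde G_t=0$ otherwise. With the exponential taken entrywise, set
$$K_{t+1}=\arg\min_{K\in\mathfrak K}\Delta\big(K,\,K_t\circ\exp(\gamma\widetilde G_t)\big).$$
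3. Draw $t$ uniformly from $[T]$. Return the projector onto the eigenvectors of $K_t$ with eigenvalue above $\mu$.

**Algorithm 2 (for Theorem 4.1).** Form six copies $\mathcal Z^1,\dots,\mathcal Z^6$. Given $(r,s)$, build two candidates as follows.

1. For the *spectral candidate*, put $P_i=I$. For the *sparse candidate*, let $P_i$ be the output of Algorithm 1 on $\mathcal Z^1_{(i)},\mathcal Z^2_{(i)}$ with $\mu=\delta$.
2. Let $\Pi_i$ maximize $\langle\Pi,\mathcal Z^3_{(i)}(\mathcal Z^4_{(i)})^T\rangle$ over projectors $\Pi\preceq P_i$ of rank at most $r$. This is a symmetric eigenvalue problem.
3. Clip the entries of $\mathcal Z^5\times_1\Pi_1\cdots\times_d\Pi_d$ to $[0,1]$.

Do this for all $r=\min\{2^a,n\}$ and $s=2^bn$ with integers $0\le a,b\le\lceil\log_2n\rceil$. Return the candidate closest to $\mathcal Z^6$ in Frobenius norm.

**Algorithm 3 (for Theorem 4.2).** Fix a small constant $\mu=\mu(d,\lambda)$ and start with $P_i=0$. Run $\lceil d\log_2n\rceil$ rounds, each with three fresh copies $\mathcal Z,\mathcal Z',\mathcal Z''$. In each round, update all modes $i$ simultaneously.

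1. Let $\widetilde X$ be a best rank-$r$ approximation of $(\mathcal Z\times_{j\ne i}P_j)_{(i)}$. Obtain $\bar X$ from $\widetilde X$ by setting to zero all columns of length above $2\sqrt n$.
2. Run Algorithm 1 on $\mathcal Z'_{(i)}-\bar X$ and $\mathcal Z''_{(i)}-\bar X$.
3. Let the new $P_i$ project onto the sum of the returned subspace and the column space of $\bar X$.

Finally, multiply one more fresh copy by $P_i$ in each mode and clip it to $[0,1]$.

**Remark 6.1.** Algorithm 1 solves at most $N$ convex programs in $n^2$ variables. On $\mathfrak K$ their objectives are smooth and strongly convex with polynomially bounded parameters. The ellipsoid method therefore solves them in polynomial time, accurately enough that (8) below holds up to an arbitrarily small inverse polynomial. The proofs treat these programs and all eigenvalue problems as solved exactly.

## 7 Conclusions and Future Work

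Sparse NTD can be completed in polynomial time from about $r^d+\min\{rn^{d/2},sn^{(d-1)/2}\}$ noisy entries, and low-degree estimators cannot do better. The error rates for stable factors and for $\ell_1$-bounded factors are determined in the same sense.

Some questions remain open. For unstable factors in $\mathfrak L_0$ with $s<r\sqrt n$, we know the sample threshold but only place the rate between $\psi_0$ and $\psi_1$. Our estimators recover the tensor and do not output nonnegative factors. Unequal dimensions, the range $s<n$, and hardness by reduction from a standard average-case problem are also left for future work.

## Appendix A. Auxiliary Lemmas

The first lemma combines data thinning [19] with a conversion of Laplace noise into Gaussian noise as in [20].

**Lemma A.1.** Let $J\le C\log n$. From the observations one can compute, in randomized polynomial time, $J$ tensors whose joint law is within total variation $n^{-d}$ of $J$ independent $B$-copies of $\mathcal X$.

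**Proof.** We first split $\mathcal Y_e$ into independent variables $Y_e^1,\dots,Y_e^J$ with mean $\mathcal X_e$.

For Poisson data, assign each count to one of $J$ bins uniformly at random, and multiply the bin totals by $J$. For Gaussian noise of variance $v$, put $Y_e^j=\mathcal Y_e+g_j-\bar g$, where the $g_j$ are independent $N(0,Jv)$ with average $\bar g$. The resulting covariance matrix is $JvI$.

For Laplace noise, let $\phi$ be the $N(0,v)$ density with $v=12d\tau^2\log n$, and put
$$\rho(z)=\phi(z)-\tau^2\phi''(z)=\phi(z)\big(1+\tau^2/v-\tau^2z^2/v^2\big).$$
The Laplace law has characteristic function $(1+\tau^2t^2)^{-1}$, so its convolution with $\rho$ is $\phi$. The negative part of $\rho$ is supported on $|z|>v/\tau$ and has mass at most $3e^{-v/(4\tau^2)}=3n^{-3d}$. Add to $\mathcal Y_e$ an independent variable with density proportional to $\max\{\rho,0\}$, sampled by rejection from $\phi$. The noise is now Gaussian up to total variation $Cn^{-3d}$, and we split it as before.

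In all cases the Gaussian or Poisson variables obtained satisfy $\mathbb E(Y_e^j)^2\le CJ\log n$. The event $|Y_e^j|>CJ\log n$ has probability at most $n^{-3d}$. For the analysis, replace $Y_e^j$ on this event by its conditional mean, which is $O(J\log n)$. This preserves the mean and does not increase the second moment.

Define $p'\ge p/J$ by $1-(1-p')^J=p$. For $e\in\Omega$, draw independent Bernoulli$(p')$ bits $\epsilon_e^1,\dots,\epsilon_e^J$ conditioned on not all being zero. For $e\notin\Omega$, set them to zero. Unconditionally, all these bits are independent Bernoulli$(p')$. The tensors with entries $\epsilon_e^jY_e^j/p'$ are then independent $B$-copies. The total variation errors sum to at most $CJn^{-2d}\le n^{-d}$. ∎

Our estimators take values in $[0,1]$, and $\psi_0\ge n^{-d}$. We may therefore assume that the copies are exact.

The next lemma is where nonnegativity is used.

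**Lemma A.2.** Fix a mode $i$.

(a) If $\mathcal X\in\mathfrak L_1(r,s)$, there is $K^*\in\mathfrak K$ with $xx^T\preceq2nK^*$ for every column $x$ of $\mathcal X_{(i)}$.

(b) If $A_i$ is stable and $\|A_i\|_0\le s$, there is $K^*\in\mathfrak K$ with $xx^T\preceq(1+\lambda^{-2})\|x\|^2K^*$ for every $x$ in the column space of $A_i$.

**Proof.** Suppose that nonnegative vectors $b_j$ satisfy $\sum\|b_j\|^2\le r$ and $\sum\|b_j\|_1^2\le s$. Then $K^0=\sum b_jb_j^T$ has trace at most $r$ and entry sum at most $s$. Let $S=\{l:K^0_{ll}>1\}$, and let $b_j'$ be $b_j$ with its coordinates in $S$ set to zero. With $\mathbf e_l$ the standard basis vectors, put
$$K'=\sum_jb_j'b_j'^T+\sum_{l\in S}\mathbf e_l\mathbf e_l^T,\qquad K^*=K'+n^{-2}\mathbf 1\mathbf 1^T.$$
The matrix $K'$ is positive semidefinite with diagonal at most one, and $0\le K'\le K^0$ entrywise. Hence $K^*\in\mathfrak K$. If $x=\sum\theta_jb_j$, then $x=\sum\theta_jb_j'+\sum_{l\in S}x_l\mathbf e_l$. The Cauchy–Schwarz inequality gives
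$$xx^T\preceq(\|\theta\|^2+\|x\|^2)K^*.$$

(a) Discard zero terms from $\mathcal X_{(i)}=A_iF_i$ and scale each row of $F_i$ to have maximum one. The columns $a_j$ of $A_i$ then have entries in $[0,1]$, and $\sum\|a_j\|_1\le s$. So $b_j=a_j/\sqrt{\|a_j\|_1}$ is admissible. A column of $\mathcal X_{(i)}$ is $x=\sum f_ja_j$ with $f_j\in[0,1]$. Since there is no cancellation,
$$\|\theta\|^2=\sum_jf_j^2\|a_j\|_1\le\sum_jf_j\|a_j\|_1=\|x\|_1\le n.$$
Also $\|x\|^2\le n$.

(b) Take $b_j=a_j/\|a_j\|$ for the nonzero columns, so that $\|b_j\|_1^2\le\|a_j\|_0$. By stability, $\theta$ can be chosen with $\|\theta\|\le\|x\|/\lambda$. ∎

**Lemma A.3.** There are constants $C_1,C_2\ge1$, depending only on $d$, with the following property. Suppose that
$$B\ge36,\qquad C_1B\log^2n\le\sqrt N,\qquad\mu\ge n/(B\sqrt N).\tag{7}$$
Let $Y\in\mathbb R^{n\times N}$ have columns $x_t=x_t'+x_t''$ with $\|x_t\|\le3\sqrt n$. Suppose that $x_t'x_t'^T\preceq\omega_tK^*$ for some $K^*\in\mathfrak K$ and numbers $\omega_t\ge\|x_t\|^2$. Put $\omega=n^{-d}\sum\omega_t$ and $\zeta=n^{-d}\sum\|x_t''\|^2$.

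Given two independent $B$-copies of $Y$, Algorithm 1 returns a projector $P$ of rank at most $2r/\mu$ with
$$n^{-d}\,\mathbb E\|(I-P)Y\|_F^2\le C_2\big(\mu\omega+\delta\sqrt{\omega\log n}+\zeta\big).$$

**Proof.** The rank bound follows from $\operatorname{tr}K_t\le2r$. Number the columns in the order in which they are processed, and put
$$y_t=Q_tx_t,\qquad\ell_t=\frac{\langle y_t,x_t\rangle}n,\qquad\bar\ell=\frac1T\sum_{t\le T}\mathbb E\ell_t.$$
We have $0\preceq Q_t\preceq I$ and $\mu n\ell_t=\mu\|y_t\|^2+y_t^TK_ty_t$. Therefore
$$\|y_t\|^2\le n\ell_t\le9n,\qquad y_t^TK_ty_t\le\mu n\ell_t.$$

*Step 1: regret.* The Pythagorean inequality for Bregman projections and the bound $e^z\le1+z+z^2$ for $z\le1$ give
$$\begin{aligned}\Delta(K^*,K_{t+1})&\le\Delta\big(K^*,K_t\circ\exp(\gamma\widetilde G_t)\big)\\&\le\Delta(K^*,K_t)-\gamma\langle K^*-K_t,\widetilde G_t\rangle+\gamma^2\langle K_t,G_t\circ G_t\rangle.\end{aligned}\tag{8}$$
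Moreover, $\Delta(K^*,K_1)\le2s\log(2n^2)$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ steps and the index of the $t$th column. Under $\mathbb E_t$, the vectors $u=Q_tz_t$ and $u'=Q_tz_t'$ are independent with mean $y_t$. Hence $\mathbb E_tG_t=y_ty_t^T$.

The rows of $Q_t$ have length at most one. So $u_a$ and $u'_a$ have second moment at most $v_a=B+(y_t)_a^2$, and $\mathbb E_t(G_t)_{ab}^2\le v_av_b$. Since $K_t\in\mathfrak K$,
$$\mathbb E_t\langle K_t,G_t\circ G_t\rangle\le v^TK_tv\le4sB^2+4\|y_t\|^4\le4sB^2+36n^2\ell_t.$$

By Bernstein's inequality, all coordinates of $u$ and $u'$ are at most $3\sqrt n+CB\log n$ in absolute value, except with probability $n^{-d}$. On that event, (7) and $n\le\sqrt N$ give $\gamma\|G_t\|_\infty\le18/B+2C^2/C_1\le1$ for large $C_1$. We always have $\|G_t\|_\infty\le4nB^2$. Thus
$$|\mathbb E_t\langle K^*-K_t,G_t-\widetilde G_t\rangle|\le16sB^2/N.$$

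Sum (8) over $t$, take expectations and divide by $\gamma nT$. Using $\gamma n\le\mu$ and $B\le\sqrt N$, we obtain
$$\frac1{nT}\sum_{t\le T}\mathbb E\,y_t^TK^*y_t\le37\mu\bar\ell+C\delta^2\log n.\tag{9}$$

*Step 2: from regret to error.* By assumption,
$$n\ell_t=\langle y_t,x_t'\rangle+\langle y_t,x_t''\rangle\le\sqrt{\omega_t\,y_t^TK^*y_t}+\tfrac12n\ell_t+\tfrac12\|x_t''\|^2.$$
The $t$th processed column is uniformly distributed. Averaging and applying Cauchy–Schwarz and (9) gives
$$\bar\ell\le2\sqrt{\omega(37\mu\bar\ell+C\delta^2\log n)}+\zeta.$$
Consequently $\bar\ell\le C(\mu\omega+\delta\sqrt{\omega\log n}+\zeta)$.

*Step 3: from the next column to all columns.* Let $\Sigma=n^{-d}YY^T$. Let $\Sigma_t$ be the average of $xx^T/n$ over the columns not processed before step $t$. Then $\mathbb E\ell_t=\mathbb E\langle Q_t,\Sigma_t\rangle$. Those columns form a uniform sample without replacement of size at least $N/2$, so
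$$\mathbb E\|\Sigma_t-\Sigma\|_F^2\le\frac2N\cdot\frac1N\sum_{j=1}^N\frac{\|x_j\|^4}{n^2}\le\frac{18\omega}N.$$
Since $\|Q_t\|_F^2\le n$ and $n/N\le N^{-1/2}\le\delta^2$, it follows that $\mathbb E\langle Q_t,\Sigma\rangle\le\mathbb E\ell_t+5\delta\sqrt\omega$. The returned projector satisfies $I-P\preceq2Q_t$ for the selected $t$. Averaging over $t$ finishes the proof. ∎

## Appendix B. Proof of Theorem 4.1

**Lemma B.1.** Let $X\in\mathbb R^{n\times N}$ have rank at most $r$, and let $Z,Z'$ be independent $B$-copies of $X$. Fix a projector $P$ of rank at most $\varrho$. Let $\Pi$ maximize $\langle\Pi,ZZ'^T\rangle$ over projectors $\Pi\preceq P$ of rank at most $r$. Then
$$\mathbb E\|(I-\Pi)X\|_F^2\le\|(I-P)X\|_F^2+CrB\big(n+\sqrt{\varrho N}+B\big)\log^2n.$$

**Proof.** We may assume $\varrho\le n$. Write $Z=X+E$ and $Z'=X+E'$. Let $\Pi^*$ project onto the column space of $PX$, and let $R$ project onto the row space of $X$. Put $\varepsilon=\|(P-\Pi)X\|_F$. Then
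$$\|(I-\Pi)X\|_F^2=\|(I-P)X\|_F^2+\varepsilon^2,\qquad\varepsilon^2=\langle\Pi^*-\Pi,XX^T\rangle,$$
and $(\Pi^*-\Pi)X=(P-\Pi)XR$. Expanding the inequality $\langle\Pi^*-\Pi,ZZ'^T\rangle\le0$ gives
$$\varepsilon^2\le\varepsilon\|(E+E')R\|_F+2r\|PEE'^TP\|.$$
Hence $\varepsilon^2\le\|(E+E')R\|_F^2+4r\|PEE'^TP\|$. The first term has mean at most $2nrB$.

For the second term, write $PEE'^TP=\sum_tf_tf_t'^T$, where $f_t,f_t'$ are the columns of $PE,PE'$. We have $\mathbb Ef_tf_t^T\preceq BP$ and $\mathbb E\|f_t\|^2\le B\varrho$, and likewise for $f_t'$. So $v\le N\varrho B^2$ in (F1). By (F3), $\mathbb E\max_t\|f_t\|^2\le C(B\varrho+B^2\log n)$. By independence of $E$ and $E'$, this quantity also bounds $L$ in (F1). Since $\varrho\le N$, we get
$$\mathbb E\|PEE'^TP\|\le C(B\sqrt{\varrho N}+B^2)\log^2n.\qquad∎$$

We now prove the theorem. The grid in Algorithm 2 contains a pair between $(r,s)$ and $(2r,2s)$, and passing to it changes $\psi_1$ by a constant factor. Rename this pair $(r,s)$. Below we use only $r\le n\le s$.

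The copy $\mathcal Z^5$ is independent of the $\Pi_i$, and clipping does not increase the error. By (1), each of the two candidates has risk at most
$$\frac{r^d}{\bar m}+n^{-d}\sum_i\mathbb E\|(I-\Pi_i)\mathcal X_{(i)}\|_F^2.\tag{10}$$
Put $\bar\psi=r^d/\bar m+\min\{rn^{d/2}/\bar m,\delta\}$. We claim that one candidate has risk at most $C\bar\psi\log^2n$.

*Case I: $rn^{d/2}\le r^d$ or $rn^{d/2}/\bar m\le\delta$.* It suffices to bound the risk by $C(r^d+rn^{d/2})\log^2(n)/\bar m$. This is trivial if $B>n^{d/2}$, because the risk is at most one. Otherwise it follows for the spectral candidate from (10) and Lemma B.1 with $\varrho=n$.

*Case II: $r^d<rn^{d/2}$ and $\delta<rn^{d/2}/\bar m$.* Now $\bar\psi=r^d/\bar m+\delta$. We may assume $C_1\delta^2\log^2n\le1$, since otherwise the claim is trivial.

The first inequality of this case gives $r^2<n^{d/(d-1)}\le n^{3/2}$. Squaring the second gives $B>s\sqrt N/r^2\ge\sqrt n$. Hence, by (6),
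$$\frac n{B\sqrt N}\le\frac B{\sqrt N}\le\delta^2\le\delta,$$
and (7) holds with $\mu=\delta$. Also, $\delta^2<rn^{d/2}/\bar m$ gives $r>s/\sqrt n\ge\sqrt n$.

Apply Lemmas A.2(a) and A.3 with $\omega=2$ and $\zeta=0$. Then apply Lemma B.1 conditionally on $P_i$, with $\varrho=2r/\delta$. By (10), the sparse candidate has risk at most
$$C\log^2n\bigg(\frac{r^d}{\bar m}+\delta+\frac{r(n+B)}{\bar m}+\frac{\sqrt{r^3N/\delta}}{\bar m}\bigg).$$
The third term is at most $2\delta^2$, because $r\le s$ and $n,B\le\sqrt N$. For the fourth, $r\ge\sqrt n$ implies $\sqrt N\le r^{d-3}s$, so
$$\frac{r^3N}{\delta\bar m^2}\le\frac{r^d}{\bar m}\cdot\frac{s\sqrt N}{\delta\bar m}=\frac{r^d}{\bar m}\,\delta\le\bar\psi^2.$$
This proves the claim.

It remains to analyze the selection step. Condition on the first five copies. Let $\varepsilon_*$ and $\widehat\varepsilon$ be the Frobenius errors of the best and the selected candidate. Let $V$ be the maximum of $|\langle\mathcal Z^6-\mathcal X,\mathcal U\rangle|$ over the normalized differences $\mathcal U$ between a candidate and the best one. There are $O(\log^2n)$ candidates, so $\mathbb EV^2\le CB\log^2n$.

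The selection rule gives $\widehat\varepsilon^2\le\varepsilon_*^2+2V(\widehat\varepsilon+\varepsilon_*)$, and so $\widehat\varepsilon\le\varepsilon_*+2V$. The final risk is therefore at most $C(\bar\psi+1/\bar m)\log^2n$. It is also at most one. Since $\bar m=m/(36C_0\log n)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 4.2

If $rn^{d/2}\le s\sqrt N$, then $\psi_1=\psi_0$ and Theorem 4.1 applies. Otherwise use Algorithm 3. It needs $O(\log n)$ copies, so $\bar m\ge cm/\log^3n$. It suffices to bound the risk by $C\eta$, where
$$\eta=\frac{(r^d+s\sqrt N)\log^2n}{\bar m}.$$
We may assume $C_1B\log^2n\le\sqrt N$, since otherwise $\eta\ge1/C_1$ by (6). Then (7) holds for large $n$, because $\mu$ is constant and $n/(B\sqrt N)\le1/B$. Every $P_i$ in the algorithm has rank at most $\varrho=r+2r/\mu$.

Consider one round and condition on the earlier rounds. Put
$$\varepsilon^2=n^{-d}\sum_i\|(I-P_i)\mathcal X_{(i)}\|_F^2.$$
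Fix $i$. Write $X=\mathcal X_{(i)}$ and $\mathcal Z_{(i)}=X+E$, and let $R$ be the Kronecker product of the $P_j$ with $j\ne i$. By (1), $\|X-XR\|_F^2\le n^d\varepsilon^2$.

The matrix $\widetilde X-XR$ has rank at most $2r$ and spectral norm at most $2\|ER\|$. Apply (F1) to $ER=\sum_{l,t}E_{lt}\mathbf e_l(R\mathbf e_t)^T$, for which $v\le B(n+\varrho^{d-1})$ and $L\le B$. This shows that $\zeta_0=n^{-d}\|\widetilde X-XR\|_F^2$ satisfies
$$\mathbb E\zeta_0\le\frac{Cr(n+\varrho^{d-1}+B)\log^2n}{\bar m}\le C\eta.$$

Let $Y=X-\bar X$. Its columns have length at most $3\sqrt n$. A column of $\widetilde X$ that was set to zero had distance more than $\sqrt n$ from the corresponding column of $X$. Setting it to zero therefore reduced the error, and
$$n^{-d}\|Y\|_F^2\le n^{-d}\|X-\widetilde X\|_F^2\le2\varepsilon^2+2\zeta_0.$$
Let $P_A$ project onto the column space of $A_i$. This space contains the columns of $X$ and of $XR$, so
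$$\|(I-P_A)Y\|_F^2=\|(I-P_A)\bar X\|_F^2\le\|(I-P_A)\widetilde X\|_F^2\le n^d\zeta_0.$$

Apply Lemma A.3 conditionally on $\mathcal Z$, with $x_t'=P_Ax_t$ and $\omega_t=(1+\lambda^{-2})\|x_t\|^2$. Lemma A.2(b) justifies this choice. The new projector fixes $\bar X$, and $\delta\sqrt{\omega\log n}\le\mu\omega+\delta^2\log(n)/\mu$. Therefore
$$n^{-d}\,\mathbb E\|(I-P_i^{\rm new})X\|_F^2\le4C_2\mu(1+\lambda^{-2})\,\varepsilon^2+C\eta.$$
Take $\mu=[8dC_2(1+\lambda^{-2})]^{-1}$ and sum over $i$. This gives $\mathbb E\varepsilon_{\rm new}^2\le\frac12\varepsilon^2+C\eta$.

Initially $\varepsilon^2\le d$, so after the last round $\mathbb E\varepsilon^2\le dn^{-d}+C\eta\le C\eta$. As in (10), the final projection adds at most $\varrho^d/\bar m\le C\eta$ to the risk. ∎

## Appendix D. Proof of Theorem 5.1

The hard tensors are sums of independent block tensors with sparse cores. We show that one summand remains hard to estimate when all the others are revealed. The first lemma is a version of [16, Theorem 2.2] for a binary signal observed through an arbitrary channel.

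**Lemma D.1.** Let $W=(W_e)$ be a random array of bits. Given $W$, let the $O_e$ be independent with laws $P_{e,W_e}$. Suppose that both $\chi^2$-divergences between $P_{e,0}$ and $P_{e,1}$ are at most $\chi$. Fix $e_0$ and put $\kappa_S=\kappa(W_{e_0},(W_e)_{e\in S})$. Then every $f$ of degree at most $D$ satisfies
$$\operatorname{Cov}(f,W_{e_0})^2\le\Gamma\,\mathbb Ef^2,\qquad\Gamma=\sum_{1\le|S|\le D}\chi^{|S|}\kappa_S^2.$$

**Proof.** The function $F(W)=\mathbb E[f\mid W]$ is a multilinear polynomial of degree at most $D$. Applying (3) to each of its monomials gives
$$\operatorname{Cov}(f,W_{e_0})=\sum_{1\le|S|\le D}\kappa_S\,\mathbb E\,\partial_SF(W).$$
Let $\phi_e=\frac{d(P_{e,1}-P_{e,0})}{dP_{e,W_e}}(O_e)$ and $\phi_S=\prod_{e\in S}\phi_e$. Multiplying by $\phi_e$ replaces $P_{e,W_e}$ by $P_{e,1}-P_{e,0}$. Hence $\mathbb E[f\phi_S\mid W]=\partial_SF(W)$, and the covariance equals $\mathbb E[f\sum_S\kappa_S\phi_S]$.

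Given $W$, the $\phi_e$ are independent and centered, with second moments at most $\chi$. So the $\phi_S$ are orthogonal and $\mathbb E\phi_S^2\le\chi^{|S|}$. Cauchy–Schwarz completes the proof. ∎

In our three models, consider two means in $[1/8,7/8]$ that differ by $\beta$. The $\chi^2$-divergences are at most $e^{\beta^2/\sigma^2}-1$, $(e^{\beta/\tau}-1)^2$ and $e^{8\beta^2}-1$, respectively. Sampling multiplies them by $p$. We can therefore take
$$\chi=C_3p\beta^2.\tag{11}$$

We next define a random *layer* $W$ with parameters $(k,w)$. Call each pair $(i,l)\in[d]\times[n]$ a *vertex*. Give the vertices independent uniform labels $z_i(l)\in[k]$, and write $z(e)=(z_i(e_i))_{i\le d}$. Give each *box* $\alpha\in[k]^d$ an independent Bernoulli$(q)$ bit $\xi_\alpha$, where $q=1/(2w)$. We use two types of layer.

- *Type I.* Here $k=\lfloor\sqrt n\rfloor$, $1\le w\le k^{d-1}$ and $W_e=\xi_{z(e)}$.
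- *Type II.* Here $k\le\sqrt n$ and $w=1$. Each vertex has an additional independent fair bit $\epsilon_i(l)$, and $W_e=\xi_{z(e)}+\sum_i\epsilon_i(e_i)\bmod2$.

Set $\epsilon_i(l)=0$ for type I. Then in both cases
$$W_e-q=\sum_\alpha U_{e,\alpha},\qquad U_{e,\alpha}=(\xi_\alpha-q)\prod_{i=1}^d(-1)^{\epsilon_i(e_i)}\mathbf 1\{z_i(e_i)=\alpha_i\}.$$

**Lemma D.2.** There is $c_1>0$ such that a layer with $\theta:=\chi n^{d/2}/(wk)\le c_1D^{-(6d+4)}$ has $\Gamma\le k/(100\,wn^{d/2})$.

**Proof.** Fix $t\ge1$ and indices $e_0,\dots,e_t\in[n]^d$ that together contain $v$ distinct vertices. By multilinearity, $\kappa(W_{e_0},\dots,W_{e_t})$ is the sum of $\kappa(U_{e_0,\alpha_0},\dots,U_{e_t,\alpha_t})$ over all sequences of boxes.

For one such sequence, let $b$ be the number of distinct boxes. Let $\nu$ be the number of distinct labels, counted separately in each mode. Let $u$ be the number of distinct vertex–label pairs that it prescribes. Form a graph whose nodes are these boxes, labels and vertices. Join each box to its $d$ labels, and each vertex to the labels prescribed for it.

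A nonzero cumulant has three properties.

- Every box occurs at least twice, since otherwise each product in (2) vanishes. So $b\le(t+1)/2$.
- For type II, every vertex occurs at least twice for the same reason. So $v\le d(t+1)/2$.
- The graph is connected, since different components involve independent variables. So $db+u\ge b+\nu+v-1$.

All moments of $\xi_\alpha-q$ of positive order are at most $1/w$ in absolute value. Hence each product of moments in (2) is at most $w^{-b}k^{-u}$ in absolute value. The sequences of boxes have at most $(t+1)^{d(t+1)}$ patterns of equalities among their labels, and each pattern contains at most $k^\nu$ sequences. For a pattern with nonzero cumulant, $w\le k^{d-1}$ gives
$$w^{-b}k^{\nu-u}\le(k^{d-1}/w)^b\,k^{1-v}\le(k^{d-1}/w)^{(t+1)/2}\,k^{1-v}.$$
It follows that
$$\kappa(W_{e_0},\dots,W_{e_t})^2\le(t+1)^{(2d+2)(t+1)}(k^{d-1}/w)^{t+1}k^{2-2v}.$$

Now sum over $e_1,\dots,e_t$. There are at most $(t+1)^{d(t+1)}$ patterns of equalities among the vertices, each with at most $n^{v-d}$ realizations. For the terms that contribute,
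$$(n/k^2)^v\le\big(2^dn^{d/2}k^{-d}\big)^{t+1}.$$
For type II this follows from $v\le d(t+1)/2$. For type I it follows from $1\le n/k^2\le4$ and $v\le d(t+1)$. Altogether,
$$\Gamma\le\frac k{wn^{d/2}}\sum_{t=1}^D\big[2^d(t+1)^{3d+2}\big]^{t+1}\theta^t\le\frac k{wn^{d/2}}\sum_{t\ge1}\big[4^d(2D)^{6d+4}\theta\big]^t.$$
The last sum is at most $1/100$ for small $c_1$. ∎

**Lemma D.3.** There are constants $c_2,C_4>0$ with the following property. Let $W^1,\dots,W^h$ be independent layers with the same type and parameters, where $w\le h$ and $hk\le n$. For a constant $x_0$, let
$$\mathcal X=x_0+\beta\sum_{j=1}^h(W^j-q),\qquad0<\beta\le\frac18,\qquad\beta^2\le\frac{c_2wkn^{d/2}}{mD^{6d+4}}.\tag{12}$$
Let $\mathcal G$ be an event determined by the labels and bits, with $\mathbb P(\mathcal G^c)\le n^{-C_4D}$, on which all entries of $\mathcal X$ lie in $[1/4,3/4]$. Then every estimator of degree at most $D$ has risk at least $\beta^2h/(8w)$ at some tensor that occurs on $\mathcal G$.

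**Proof.** Fix $e_0$. Put $g=\widehat{\mathcal X}_{e_0}-x_0$, $V=\mathcal X_{e_0}-x_0$ and $\|g\|^2=\mathbb E[g^2\mathbf 1_{\mathcal G}]$.

Fix $j$, and condition on $\mathcal G$ and on the labels and bits of all other layers. The law of $W^j$ changes in total variation by at most $\varepsilon_j=\mathbb P(\mathcal G^c\mid\text{other layers})$. By (2), each cumulant of order at most $D+1$ changes by at most $(D+1)^{D+2}\varepsilon_j$. Thus $\sqrt\Gamma$ changes by at most $n^{CD}\varepsilon_j$, and the mean of $W^j_{e_0}$ changes by at most $\varepsilon_j$.

Apply Lemma D.1 to this conditional law, with $\chi$ from (11). Then average over the other layers, using Cauchy–Schwarz and $\mathbb E\varepsilon_j^2\le\mathbb P(\mathcal G^c)$. For large $C_4$ we obtain
$$\big|\mathbb E[g\,(W^j_{e_0}-q)\mathbf 1_{\mathcal G}]\big|\le\|g\|\big(\sqrt\Gamma+n^{-5}\big).$$

With $c_2=c_1/C_3$, Lemma D.2 and $hk\le n$ give $h^2\Gamma\le h/(100w)$. Since $q(1-q)\ge1/(4w)$, we also have $\mathbb E[V^2\mathbf 1_{\mathcal G}]\ge\beta^2(h/(4w)-h^2n^{-10})$. Sum over $j$, expand the square and minimize over $\|g\|$. This yields
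$$\begin{aligned}\mathbb E[(g-V)^2\mathbf 1_{\mathcal G}]&\ge\mathbb E[V^2\mathbf 1_{\mathcal G}]-\beta^2h^2(\sqrt\Gamma+n^{-5})^2\\&\ge\frac{\beta^2h}w\Big(\frac14-\frac1{50}-3n^{-8}\Big)\ge\frac{\beta^2h}{8w}.\end{aligned}$$
Averaging over $e_0$ proves the lemma. ∎

We now prove Theorem 5.1. Each of $\psi_0,\psi_1$ is at most the sum of a core term and a factor term, each truncated at one. It suffices to treat the two terms separately.

*The core term.* Split each mode into $r$ fixed groups of size at most $2n/r$. Let the factors be the membership matrices. Let the core entries be independent and uniform on $\{1/4,1/4+\beta\}$, where $\beta^2=c\min\{1,r^d/m\}$. These tensors belong to $\mathfrak L_0^\lambda(r,s)$.

By (11), changing one core entry changes the law of the data by a $\chi^2$-divergence of at most $(1+C_3p\beta^2)^{(2n/r)^d}-1\le1$. The total variation is then at most $1/2$. By Le Cam's two-point bound, every estimator has Bayes risk at least $\beta^2/8$ at each entry.

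If $r>n^{3/4}$, then $r^d\ge rn^{d/2}$ and the theorem is proved. Assume from now on that $r\le n^{3/4}$.

*The factor term.* If $r<\sqrt n$, take one layer of type II with $k=\lfloor r/2\rfloor$. Otherwise take $h\le r/k$ layers of type I, with $h$ chosen below. Put $w=\min\{h,s/n\}$. For type I we have $w\le n/k\le k^{d-1}$, as required. Let
$$\Lambda=C(h/w)D\log n,\qquad\mathcal X=\frac14+\beta\sum_jW^j,$$
where $\beta$ is the largest number that satisfies (12) and $\beta\le1/(4\Lambda)$.

Let $A_i$ consist of the $h$ label membership matrices side by side. For type II, use the membership matrix of the pair $(z_i,\epsilon_i)$. Let the core be block diagonal with one block per layer, and add $1/4$ to the first block. This is a nonnegative Tucker decomposition of $\mathcal X$ with side at most $r$ and $\|A_i\|_0=hn$. The left side of (5) is at most $n(1/4+h\beta)\le n(1+w)/4\le s$.

Let $\mathcal G$ be the event that $\sum_jW_e^j\le\Lambda$ for all $e$ and that all $A_i$ are stable. On $\mathcal G$, the entries of $\mathcal X$ lie in $[1/4,1/2]$. Each sum is binomial with mean $h/(2w)$. By Chernoff's bound, the first requirement fails with probability at most $\frac12n^{-C_4D}$ when the constant in $\Lambda$ is large.

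For type II, stability is automatic because the columns are orthogonal. For type I, the rows $a$ of $A_i$ are independent, with second-moment matrix
$$\Sigma=\frac1kI_h\otimes\Big(I_k-\frac1k\mathbf 1\mathbf 1^T\Big)+\frac1{k^2}\mathbf 1\mathbf 1^T.$$
Its nonzero eigenvalues are at least $1/k$. Every row lies in its range and satisfies $a^T\Sigma^+a\le hk\le n^{3/4}$. Apply (F2) on that range, and apply Chernoff's bound to the column sizes. Except with probability $Cne^{-n^{1/4}/8}$, all nonzero eigenvalues of $A_i^TA_i$ are at least $n/(2k)$, and all columns have squared length at most $2n/k$.

On this event the normalized matrix $\bar A_i$ satisfies $\bar A_i\bar A_i^T\succeq\frac k{2n}A_iA_i^T$, so its nonzero singular values are at least $1/2$. Since $D\le n^{1/5}$, we conclude that $\mathbb P(\mathcal G^c)\le n^{-C_4D}$.

On $\mathcal G$, the tensor belongs to $\mathfrak L_1(r,s)$. It belongs to $\mathfrak L_0^\lambda(r,s)$ if also $h\le s/n$. Lemma D.3 bounds the worst-case risk from below by
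$$\frac c{D^{6d+4}\log^2n}\,\Phi,\qquad\Phi=\min\Big\{1,\ \frac s{nh},\ \frac{hkn^{d/2}}m\Big\}.$$
It remains to choose $h$. Put $\delta_0=(sn^{(d-1)/2}/m)^{1/2}$.

- If $r<\sqrt n$, then $h=1$ and $\Phi\ge\frac13\min\{1,rn^{d/2}/m\}$. This suffices for both classes.
- If $r\ge\sqrt n$, take $h=\lfloor\min\{r/k,s/n\}\rfloor$. Then $\Phi\ge\frac14\min\{1,rn^{d/2}/m,\delta_0^2\}$. This suffices for $\mathfrak L_0^\lambda$, and for $\mathfrak L_1$ when $\delta_0\ge1$.
- If $r\ge\sqrt n$ and $\delta_0<1$, take $h=\lfloor\min\{r/k,s/(n\delta_0)\}\rfloor$. Then $\Phi\ge\frac14\min\{rn^{d/2}/m,\delta_0\}$. This suffices for $\mathfrak L_1$. ∎

## Appendix E. Proof of Theorem 5.2

For $r<\sqrt n$, the claim follows from Theorem 5.1. Otherwise take $h=\lfloor\min\{r/k,(s/n)^2\}\rfloor$ layers of type I with $w=1$. Put $x_0=1/2$ and $\Lambda=C\sqrt{hD\log n}$. Define $\mathcal X$ by (12), with the largest admissible $\beta\le1/(4\Lambda)$.

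Let $\mathcal G$ be the event that $|\sum_j(W_e^j-1/2)|\le\Lambda$ for all $e$. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le n^{-C_4D}$. On $\mathcal G$, the entries of $\mathcal X$ lie in $[1/4,3/4]$.

Use the factors from Appendix D and a block-diagonal core with entries $\pm\beta/2$, adding $1/2$ to the first block. The left side of (5) is at most $n(1+h\beta)/2\le n(1+\sqrt h)/2\le s$. So $\mathcal X\in\mathfrak L_1^\pm(r,s)$ on $\mathcal G$. By Lemma D.3, the worst-case risk is at least
$$\frac{\beta^2h}8\ge\frac c{D^{6d+4}\log n}\min\Big\{1,\frac{hkn^{d/2}}m\Big\}.$$
Substituting $h$ and $k=\lfloor\sqrt n\rfloor$ proves the theorem. ∎

## References

[1] X. Zhang and M. K. Ng. Noisy nonnegative Tucker decomposition with sparse factors and missing data. arXiv:2208.08287.

[2] A. Soni, S. Jain, J. Haupt, and S. Gonella. Noisy matrix completion under sparse factor models. *IEEE Trans. Inf. Theory*, 62, 2016.

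[3] A. V. Sambasivan and J. Haupt. Minimax lower bounds for noisy matrix completion under sparse factor models. *IEEE Trans. Inf. Theory*, 64, 2018.

[4] Y. Xu. Alternating proximal gradient method for sparse nonnegative Tucker decomposition. *Math. Program. Comput.*, 7, 2015.

[5] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

[6] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 71, 2018.

[7] D. Xia, M. Yuan, and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 49, 2021.

[8] C. Bugg, C. Chen, and A. Aswani. Nonnegative tensor completion via integer optimization. *NeurIPS*, 2022.

[9] J. Agterberg and A. Zhang. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. arXiv:2212.08642.

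[10] T. V. Nguyen, A. Soni, and C. Hegde. On learning sparsely used dictionaries from incomplete samples. *ICML*, 2018.

[11] Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 52, 2024.

[12] B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.

[13] F. Bach, J. Mairal, and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

[14] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 132, 1997.

[15] L. De Lathauwer, B. De Moor, and J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.*, 21, 2000.

[16] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

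[17] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

[18] D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

[19] A. Neufeld, A. Dharamshi, L. L. Gao, and D. Witten. Data thinning for convolution-closed distributions. *J. Mach. Learn. Res.*, 25, 2024.

[20] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[21] J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. *High Dimensional Probability VII*, 2016.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[23] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
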